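# Learning Linear Classifiers in the Space Needed to Store Them

Claude

*Autonomous unpublished manuscript*

## Abstract

The Active-Set Weight-Median Sketch of Tai, Sharan, Bailis and Valiant keeps the largest weights of a linear classifier exactly and hashes the rest. Storing a known weight vector $u$ in this format, with error $\gamma$ per score, takes about $\Lambda_\gamma(u)=\sum_i\min\{1,u_i^2/\gamma^2\}$ words. We ask whether an unknown classifier can be learned in this much space.

For every convex, sign-symmetric class of weight vectors, it can. We give a one-pass learner for arbitrarily ordered streams whose memory is the largest storage cost in the class, up to logarithmic factors. Its regret is of the order of the gradient descent bound plus the loss caused by storage. For every such class, no learner can use substantially less memory. On the unit $\ell_1$ ball, $\widetilde O(K)$ bits give excess logistic loss $O(1/K^2)$, whereas hashing to $K$ dimensions incurs $\Omega(1/K)$. Convexity cannot be dropped: classifiers with two nonzero weights need polynomial memory to be learned with the Perceptron's mistake bound.

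## 1 Introduction

A classifier trained on a data stream may encounter far more features than it has room to store. The usual remedy is feature hashing, which makes features share a small table of weights (Weinberger et al., 2009). Tai et al. (2018) developed this idea into the Weight-Median Sketch (WM-Sketch), from which large weights can be recovered. They also proposed a heuristic variant, the Active-Set Weight-Median Sketch (AWM-Sketch), which holds the heaviest features outside the table.

Their experiments produced a finding that their theory does not cover. The AWM-Sketch predicted better than feature hashing at equal memory, although it spends part of that memory on feature identifiers. Its best configuration was an active set together with a single hash table.

There is a simple reason to expect this format to be efficient. Suppose that a weight vector $u$ is known. Keep its coordinates in a set $S$ exactly, and hash the others into about $\|u_{\bar S}\|_2^2/\gamma^2$ buckets. Each unit-norm example then receives an unbiased score with variance $O(\gamma^2)$. With the best choice of $S$, the space is proportional to

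$$
\Lambda_\gamma(u)=\min_{S}\left(|S|+\frac{\|u_{\bar S}\|_2^2}{\gamma^2}\right)=\sum_i\min\left\{1,\frac{u_i^2}{\gamma^2}\right\}.
$$

If $\|u\|_1\le1$, this is at most $1/\gamma$, while hashing alone uses $1/\gamma^2$ buckets.

A learner, however, does not know $u$. It must discover the important features from gradients that it cannot store, and its iterates may be dense even when $u$ is sparse. We therefore ask: *can a classifier be learned in the space that an active set and a hash table need to store it?*

Our answer rests on a property of gradient descent. A sketch of the small weights loses accuracy only when those weights acquire a large Euclidean norm. With suitable learning rates, this can happen only after the learner has gained enough on every comparator to pay for starting again.

Our contributions are the following:

- We introduce the *Two-Rate Sketch*. It learns any convex, sign-symmetric class $\mathcal W$ with $\widetilde O(1+\max_{u\in\mathcal W}\Lambda_\gamma(u))$ memory and polylogarithmic time per nonzero feature (Theorem 1).
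- We prove a matching memory lower bound for each such class, against all algorithms (Theorem 2).
- We show that linear models over features chosen without the labels need quadratically more parameters on the $\ell_1$ ball. This covers feature hashing, the WM-Sketch and frequent-feature selection (Theorem 3).
- We show that learning is polynomially more expensive than storage for the nonconvex class of 2-sparse classifiers (Theorem 4).

## 2 Related Work

**Sketched Classifiers.** Tai et al. (2018) and Mahankali and Woodruff (2021) estimate the weights of a regularized optimum. Our objective is prediction loss. The best general dimension-free bound that we know for this objective comes from random projection, which uses about $\|u\|_2^2/\gamma^2$ dimensions (Arriaga and Vempala, 1999; Weinberger et al., 2009). The quantity $\Lambda_\gamma(u)$ is never larger.

Steinhardt and Duchi (2015) and Aghazadeh et al. (2018) also combine a Count-Sketch with an active set, with guarantees under additional assumptions on the data. Golovin et al. (2013) reduce the number of bits per weight. Truncated gradient (Langford et al., 2009) encourages sparsity without enforcing a memory budget.

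**Memory and Regret.** For $d$ experts and an adaptive adversary, Peng and Rubinstein (2023) obtain average regret $\epsilon$ in space $\widetilde O(\sqrt d/\epsilon)$. After rescaling to features with entries of size $1/\sqrt d$, this has the order of our bound for Lipschitz losses on the $\ell_1$ ball. For general unit-norm features it depends polynomially on $d$, and it does not exploit smoothness. Dagan et al. (2019) prove memory lower bounds for the different task of outputting a separator for the entire stream.

**Sketches under Feedback.** We use a fresh sketch for each dyadic block of updates. This device comes from adversarially robust streaming: see sketch switching (Ben-Eliezer et al., 2020), difference estimators (Woodruff and Zhou, 2021), and the trees of sketches of Gribelyuk et al. (2026). We claim no novelty for it.

**Other Ingredients.** Learning rates that grow with the weight appear in exponentiated gradient and its relatives (Kivinen and Warmuth, 1997; Ghai et al., 2020). The quantity $\gamma^2\Lambda_\gamma(u)$ is the ideal risk of Donoho and Johnstone (1994). Theorem 2 uses the shattering argument of Kremer et al. (1999), and Theorem 3 uses a dimension count as in Warmuth and Vishwanathan (2005). Theorem 4 hides a correlated pair of coordinates, following Shamir (2014) and Dagan and Shamir (2018).

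## 3 Background

**Conventions and Notation.** The vector $u_S$ agrees with $u$ on $S\subseteq[d]$ and vanishes elsewhere. We write $\bar S$ for the complement of $S$, $e_i$ for a standard basis vector, and $\mathrm{nnz}(x)$ for the number of nonzero entries of $x$. The notation $\widetilde O$ hides factors polylogarithmic in the dimension $d$ and the stream length $T$. Information is measured in nats.

### 3.1 Count-Sketch

A Count-Sketch row of width $W$ (Charikar et al., 2002) is a random $W\times d$ matrix $A$ with one nonzero entry in each column. The positions are uniform and pairwise independent. The entries are 4-wise independent signs, drawn independently of the positions. For fixed vectors $a$ and $b$, expanding the square gives the standard bounds

$$
\mathbb E[(Aa)^\top(Ab)]=a^\top b,\qquad \operatorname{Var}[(Aa)^\top(Ab)]\le\frac{2}{W}\|a\|_2^2\|b\|_2^2. \tag{1}
$$

A sketch of depth $s$ has $s$ independent rows. By the inequalities of Chebyshev and Hoeffding, the median of their estimates satisfies

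$$
\Pr\left[\,|\text{median}-a^\top b|>\sqrt{8/W}\,\|a\|_2\|b\|_2\right]\le e^{-s/8}. \tag{2}
$$

### 3.2 Online Learning

A stream consists of examples $(x_t,y_t)$ for $t=1,\dots,T$, with $\|x_t\|_2\le1$ and $y_t\in\{-1,+1\}$. The examples and their order are arbitrary, but are fixed before the learner draws its random bits. This includes the normalization $\|x_t\|_1\le1$ used by Tai et al.

In round $t$, the learner sees $x_t$, outputs a score $p_t$, and then sees $y_t$. It pays $\ell_t(p_t)=\ell(y_tp_t)$, where $\ell$ is convex and 1-Lipschitz. Its regret against $u$ is

$$
\mathrm{Reg}(u)=\sum_{t=1}^T\left(\ell_t(p_t)-\ell_t(u^\top x_t)\right).
$$

We write $\ell_t'$ for a subgradient and $\beta\in[0,\infty]$ for the Lipschitz constant of $\ell'$. The logistic loss has $\beta=1/4$.

With unrestricted memory, gradient descent has regret $O(D\sqrt T)$ against all $u$ with $\|u\|_2\le D$ (Zinkevich, 2003). A *mistake* is a round with $y_tp_t\le0$. If such a $u$ has *margin* $\gamma$, meaning that $y_tu^\top x_t\ge\gamma$ for all $t$, the Perceptron makes at most $D^2/\gamma^2$ mistakes.

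## 4 Problem Statement

We wish to compete with a nonempty compact class $\mathcal W\subset\mathbb R^d$. We call $\mathcal W$ *sign-symmetric* if it is closed under changing the signs of individual coordinates. The unit balls of the $\ell_p$ norms, their weighted versions, the elastic net and the group lasso are all convex and sign-symmetric.

**Definition 1 (Storage Cost).** The storage cost of $\mathcal W$ at resolution $\gamma>0$ is $\Lambda_\gamma(\mathcal W)=\max_{u\in\mathcal W}\Lambda_\gamma(u)$.

Unbiased noise of variance $\gamma^2$ raises the expected loss by at most $\min\{\gamma,\beta\gamma^2/2\}$. Our target is thus regret $O(D\sqrt T+T\min\{\gamma,\beta\gamma^2\})$ with memory close to $\Lambda_\gamma(\mathcal W)$.

Our upper bound counts all stored data, including hash functions. Our lower bounds hold in a more permissive model.

**Definition 2 ($b$-Bit Learner).** A $b$-bit learner carries one of at most $2^b$ states between rounds. It has free access to the round number and to a read-only random string. Its computation within a round is unrestricted.

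## 5 The Two-Rate Sketch

The learner maintains a weight vector $w=v+z$. The vector $v$ is stored exactly on an active set $S$, while $z$ is stored only through linear sketches. The stream is divided into *epochs*, each of which starts from $w=0$.

The parameters are a resolution $\gamma$, a budget $K>0$, a set $F$ of permanently active features, and learning rates $\mu<\eta$. Let $L=\lfloor\log_2T\rfloor+1$ and $s=\Theta(\log(dT/\delta))$, where $\delta$ is the failure probability.

### 5.1 Data Structures

**Prediction Table.** We store $Az$ for one Count-Sketch row $A$ of width at least $108K$. This table and the active set form the deployed classifier. Training never reads the table.

**Block Sketches.** For each $j=0,\dots,L-1$, divide the rounds of the epoch into consecutive blocks of length $2^j$. Each block receives a fresh sketch of depth $s$ and width at least $1728KL^2$, which records the change in $z$ during that block. At each level we retain only the open block and the last completed one.

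The binary expansion of the number of elapsed rounds partitions those rounds into at most $L$ retained, completed blocks. The procedure $\mathrm{Query}(q)$ estimates $z^\top q$ by adding their median estimates. In particular, no block sketch is read while it is still being updated.

**Monitor.** Each epoch has one more fresh sketch of $z$, of width $32$ and depth $s$. Its median estimate of $\|z\|_2^2$ is used only to decide when the epoch ends.

### 5.2 Updates

A feature learns at the slow rate $\mu$ until its weight reaches about $2\gamma$ in magnitude. It then joins the active set and learns at the fast rate $\eta$ for the rest of the epoch.

> **Algorithm 1: Two-Rate Sketch**
>
> **At the start of an epoch:** set $S=F$ and $v=z=0$. Clear the table, discard the block sketches, and draw a new monitor.
>
> **In round $t$:**
> 1. Output $p_t=v^\top x_t+(Az)^\top(Ax_t)$.
> 2. For each $i\notin S$ with $x_{t,i}\ne0$, add $i$ to $S$ if $|\mathrm{Query}(e_i)|\ge2\gamma$ and $|S\setminus F|<54K$.
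> 3. Compute $\tilde p_t=v^\top x_t+\mathrm{Query}(x_t)$ and $a_t=\ell_t'(\tilde p_t)$.
> 4. Subtract $\eta a_tx_{t,i}$ from $v_i$ for $i\in S$. Subtract $\mu a_tx_{t,i}$ from $z_i$ for $i\notin S$.
> 5. End the epoch if the monitor reports at least $27K\gamma^2$.

The *Perceptron variant* outputs $\tilde p_t$ in place of $p_t$. It sets $a_t=-y_t$ after a mistake and $a_t=0$ otherwise.

**Cost.** The algorithm stores $O(|F|+(K+1)L^3s)$ words. If counters are cleared lazily using timestamps, a round takes $O((1+\mathrm{nnz}(x_t))Ls)$ operations.

## 6 Theoretical Analysis

We first give matching upper and lower bounds for convex classes. We then examine what happens without the active set and without convexity. All proofs are in Appendix A.

### 6.1 Convex Classes

**Theorem 1.** *Let $\mathcal W$ be convex, sign-symmetric and contained in the Euclidean ball of radius $D$. Let $\gamma>0$, $T\ge2$ and $n=\lfloor\Lambda_\gamma(\mathcal W)\rfloor+1$. The parameters of the Two-Rate Sketch can be chosen so that it uses*

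$$
O\left(n\log(2n)\,\log^3T\,\log(dT/\delta)\right)
$$

*words and has either of the following guarantees on every stream. Each holds with probability at least $1-\delta$ over the block sketches and monitors.*

*(a) For all $u\in\mathcal W$, with the expectation taken over $A$,*

$$
\mathbb E[\mathrm{Reg}(u)]\le13D\sqrt T+T\min\{3\gamma,\beta\gamma^2\}.
$$

*(b) If some $u\in\mathcal W$ has margin $3\gamma$, the Perceptron variant makes at most $5D^2/\gamma^2$ mistakes.*

**Theorem 2.** *Let $\mathcal W$ be sign-symmetric, let $0<\gamma\le1$, and let $b\le(\Lambda_\gamma(\mathcal W)-1)/6$. For every $b$-bit learner and every $T$:*

*(a) Some stream and some $u\in\mathcal W$ give $\mathbb E[\mathrm{Reg}(u)]\ge\gamma^2T/20$ for the logistic loss.*

*(b) Some stream on which a member of $\mathcal W$ has margin $\gamma$ forces at least $T/7$ expected mistakes.*

We note three consequences.

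**Optimality for Every Class.** For $c\ge1$ we have $\Lambda_{\gamma/c}\le c^2\Lambda_\gamma$, so constant factors in the resolution affect the memory only by constant factors. Suppose that $\epsilon\le1/40$ and that $T$ is at least a large constant times $D^2/\epsilon^2$. For each convex, sign-symmetric class, the number of bits needed for expected logistic regret $\epsilon T$ is then

$$
\max_{u\in\mathcal W}\ \sum_i\min\{1,u_i^2/\epsilon\},
$$

up to polylogarithmic factors and an additive constant. Appendix A.5 accounts for finite precision and for the failure event.

**Size of the Deployed Model.** Most of the logarithmic overhead belongs to training. The active set and prediction table occupy only $O(n\log(2n))$ words.

**Weight Recovery.** The proof shows that $v_i+\mathrm{Query}(e_i)$ estimates the current weight $w_i$ to within the algorithm's resolution. Every weight larger than four times that resolution belongs to an active feature. These statements concern the learner's own weights, which need not lie in $\mathcal W$ or approximate a batch optimum.

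### 6.2 Compression That Ignores the Labels

Call a learner *label-oblivious of dimension $k$* if it predicts $p_t=\theta_t^\top\phi_t(x_t)$, where $\theta_t\in\mathbb R^k$ and $\phi_t:\mathbb R^d\to\mathbb R^k$ are fixed before round $t$. The map $\phi_t$ may depend on random bits and earlier feature vectors, but not on labels. The vector $\theta_t$ may depend on the entire past. This includes feature hashing, the WM-Sketch at any depth, and models restricted to frequent features.

**Theorem 3.** *Let $d\ge2k$. For every label-oblivious learner of dimension $k$ and every $T$, there are a stream of standard basis vectors and a vector $u$ with $\|u\|_1=1$ such that the expected logistic regret is at least $T/(80k)$.*

Average regret $\epsilon$ on the unit $\ell_1$ ball therefore requires $\Omega(1/\epsilon)$ parameters from these methods. The Two-Rate Sketch needs $\widetilde O(1/\sqrt\epsilon)$ bits.

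### 6.3 Sparse Classes

The class $\{\pm e_i\pm e_j:i\ne j\}$ is sign-symmetric and has storage cost at most $2$ at every resolution. If Theorem 1 held without convexity, polylogarithmic memory would suffice to learn it with $O(\gamma^{-2})$ mistakes.

**Theorem 4.** *There is a constant $c>0$ such that the following holds. Let $b\ge1$ be an integer, $0<\gamma<1$, $d\ge\gamma^{-2}$ and $1\le T\le c\gamma^{-4}b^{-8}$. Every $b$-bit learner makes at least $T/10$ expected mistakes on some stream on which a vector $\pm e_i\pm e_j$ has margin $\gamma$.*

Matching the Perceptron's mistake bound thus requires $b=\Omega(\gamma^{-1/4})$. With polylogarithmic memory, the number of mistakes is at least nearly the square of that bound.

## 7 Applications

We evaluate the storage cost for three common constraints, assuming $B\ge\gamma$.

**$\ell_p$ Balls.** For $\|u\|_p\le B$ and $1\le p\le2$, the cost is $\Theta(\min\{d,(B/\gamma)^p\})$. The upper bound follows from $\min\{1,a^2\}\le|a|^p$, and the lower bound from vectors with entries in $\{0,\gamma\}$. Hence $\widetilde O(K)$ memory gives average logistic regret

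$$
O\left(B/\sqrt T+B^2/K^{2/p}\right).
$$

For $p=1$, the Perceptron's $O(B^2/\gamma^2)$ mistake bound is attained with $\widetilde O(B/\gamma)$ memory.

**Groups of Features.** Partition the features into groups of size $g$, and require $\sum_G\|u_G\|_2\le B$. A group contributes at most $\min\{g,\|u_G\|_2^2/\gamma^2\}$, with equality when its weights are equal. The cost is therefore $\Theta(\min\{d,B\sqrt g/\gamma,B^2/\gamma^2\})$.

**Ranked Features.** Suppose that $\sum_i i^\alpha|u_i|\le B$ for a fixed $\alpha>0$. For each $k\ge1$, the cost is at most $k+Bk^{-\alpha}/\gamma$. Filling the first coordinates with the value $\gamma$ shows that it is $\Theta(\min\{d,(B/\gamma)^{1/(1+\alpha)}\})$.

## 8 Discussion

**Relation to the AWM-Sketch.** Our results show that the format chosen by Tai et al. is nearly optimal for every convex, sign-symmetric class. They do not analyze the AWM-Sketch update rule, which uses one learning rate and a heap. Our constants are large, and we report no experiments.

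**Per-Feature Learning Rates.** Tai et al. ask whether separate learning rates justify their memory cost. Two rates suffice for our bound. They need no extra storage per feature, since membership in the active set determines the rate.

**Remaining Questions.** The set $F$ depends only on $\mathcal W$ and $\gamma$, but we do not give an efficient procedure for finding it in general. For $\ell_p$ balls with $p\le2$, one may use $F=\emptyset$ and $K=(B/\gamma)^p$. Our analysis does not cover examples chosen in response to earlier predictions. We also do not know the optimal exponent in Theorem 4.

## 9 Conclusions

For convex, sign-symmetric classes, the memory needed for online learning is, up to logarithms, the memory needed to store a classifier as an active set and a hash table. This can be quadratically less than hashing requires. The equivalence fails for sparse classes, so a short description alone does not make a classifier learnable in small space at the usual rate.

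## A Proofs

### A.1 Proof of Theorem 1

The analysis of the algorithm involves the quantity

$$
\Phi_\gamma(u)=\sum_i\min\{|u_i|/\gamma,\ u_i^2/\gamma^2\},
$$

which can be much larger than $\Lambda_\gamma(u)$. We first show that convexity closes this gap once a few coordinates are removed. We then prove that the sketches are accurate, and finally bound the regret.

**Lemma 1.** *There is a set $F$ with $|F|<n$ such that $\Phi_\gamma(u_{\bar F})\le n(3+2\ln n)$ for all $u\in\mathcal W$.*

*Proof.* By convexity and sign symmetry, shrinking the magnitudes of coordinates preserves membership in $\mathcal W$. For $G\subseteq[d]$, define

$$
\nu(G)=\inf\{r>0:\gamma\mathbf 1_G\in r\mathcal W\}\in[0,\infty].
$$

Convexity makes $\nu$ subadditive on disjoint sets. If $\nu(G)<1$, then $\gamma\mathbf 1_G\in\mathcal W$, so $|G|\le\Lambda_\gamma(\mathcal W)<n$.

Call $G$ *cheap* if $\nu(G)\le|G|/(2n)$. The empty set is cheap. Let $F$ be a largest cheap set of size less than $n$.

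No set $G\subseteq\bar F$ with $1\le|G|\le n$ is cheap. Otherwise $F\cup G$ would be cheap and have fewer than $2n$ elements. This would give $\nu(F\cup G)<1$ and hence $|F\cup G|<n$, contradicting the choice of $F$.

Fix $u\in\mathcal W$ and $j\le n$. Suppose that the $j$th largest magnitude in $u_{\bar F}$ is $h_j>0$, and let $G$ index the $j$ largest. Then $h_j\mathbf 1_G\in\mathcal W$, so

$$
\frac{j}{2n}<\nu(G)\le\frac{\gamma}{h_j}.
$$

Fewer than $n$ coordinates have magnitude at least $\gamma$. They therefore contribute at most $\sum_{j\le n}2n/j\le2n(1+\ln n)$ to $\Phi_\gamma(u_{\bar F})$. The other coordinates contribute at most $\Lambda_\gamma(u)<n$. ∎

**Lemma 2.** *With probability at least $1-\delta$, the following hold throughout the run.*

1. *Step 5 ends an epoch only if $\|z\|_2^2\ge18K\gamma^2$.*
2. *At the start of every round, $\|z\|_2^2<54K\gamma^2$.*
3. *At the start of every round, $|\mathrm{Query}(q)-z^\top q|\le\gamma$ for all $q\in Q=\{e_1,\dots,e_d,x_1,\dots,x_T\}$.*

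*Proof.* Condition on the history before an epoch, and consider the run in which this epoch is never ended. Its vectors $z$ are independent of the epoch's monitor. By (2), the monitor's estimates all lie in $[\frac12\|z\|_2^2,\frac32\|z\|_2^2]$, except with probability $Te^{-s/8}$. The actual run agrees with this run until the epoch ends. A union bound over at most $T$ epochs gives statements 1 and 2.

A block sketch is not read before its block is complete. Its hash functions are thus independent of whether the block is completed and of the change $\Delta$ in $z$ over the block. The set $Q$ is fixed in advance, and there are at most $TL$ blocks. By (2), except with probability $TL(d+T)e^{-s/8}$, every completed block estimates $\Delta^\top q$ for every $q\in Q$ with error at most

$$
\frac{\|\Delta\|_2}{L\sqrt{216K}}.
$$

For a block used by a query, $\Delta$ is the difference of two values taken by $z$ at the starts of rounds. Statement 2 gives $\|\Delta\|_2^2\le216K\gamma^2$. Each of the at most $L$ blocks therefore contributes error at most $\gamma/L$. A sufficiently large constant in $s$ makes the total failure probability at most $\delta$. ∎

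Let $w_t$ denote $v+z$ at the start of round $t$.

**Lemma 3.** *Suppose that $K\gamma^2\le D^2$ and $\mu=\eta K\gamma^2/(2D^2)\le\gamma$. On the event of Lemma 2, for any coefficients $a_t\in[-1,1]$ used in Step 4, every $u$ with $\|u\|_2\le D$ and $\Phi_\gamma(u_{\bar F})\le K$ satisfies*

$$
\sum_{t=1}^Ta_t(w_t-u)^\top x_t\le\frac{9D^2}{\eta}+\frac\eta2\sum_{t=1}^Ta_t^2.
$$

*Proof.* A feature admitted in Step 2 has $|z_i|\ge\gamma$, and $z_i$ does not change again during the epoch. Hence $|S\setminus F|\le\|z\|_2^2/\gamma^2<54K$ in Step 2, and the size test never blocks an admission. A coordinate of $z$ can therefore change only when $|z_i|<3\gamma$, and it changes by at most $\mu\le\gamma$. At all times, then,

$$
\|z\|_\infty\le4\gamma,\qquad z_F=0. \tag{3}
$$

Fix an epoch, write $g_t=a_tx_t$, and let $z$ be the sketched vector after the epoch's last update. A scalar step $w'=w-\rho g$ satisfies

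$$
g(w-u)=\frac{(w-u)^2-(w'-u)^2}{2\rho}+\frac\rho2g^2.
$$

Weight $i$ first moves from $0$ to $z_i$ at rate $\mu$, and then continues from $z_i$ at rate $\eta$. Either stage may be empty. Telescoping each stage and using $\mu\le\eta$ gives

$$
\sum_tg_{t,i}(w_{t,i}-u_i)\le\frac{u_i^2-(z_i-u_i)^2}{2\mu}+\frac{(z_i-u_i)^2}{2\eta}+\frac\eta2\sum_tg_{t,i}^2,
$$

where the sums run over the epoch. Put $\kappa=\frac1{2\mu}-\frac1{2\eta}$. Summing over $i$ yields

$$
\sum_tg_t^\top(w_t-u)-\frac\eta2\sum_ta_t^2\le\frac{D^2}{2\eta}+\kappa\left(2u^\top z-\|z\|_2^2\right). \tag{4}
$$

By (3), the expression $2u_iz_i-z_i^2/2$ vanishes on $F$. Elsewhere it is at most $\min\{8\gamma|u_i|,2u_i^2\}$. Consequently,

$$
2u^\top z-\|z\|_2^2\le8\gamma^2\Phi_\gamma(u_{\bar F})-\tfrac12\|z\|_2^2\le8K\gamma^2-\tfrac12\|z\|_2^2. \tag{5}
$$

Since $\mu\le\eta/2$, we have $\frac1{4\mu}\le\kappa\le\frac1{2\mu}$, which is to say

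$$
\frac{D^2}{2\eta}\le\kappa K\gamma^2\le\frac{D^2}{\eta}.
$$

If Step 5 ends the epoch, then $\|z\|_2^2\ge18K\gamma^2$. The right side of (5) is then at most $-K\gamma^2$, so the right side of (4) is at most zero. At most one epoch is not ended by Step 5, and for it the right side of (4) is at most $9D^2/\eta$. Summing over epochs proves the lemma. ∎

We now prove the theorem. Take $F$ from Lemma 1, and set

$$
K=\min\{n(3+2\ln n),\ D^2/\gamma^2\},\qquad\mu=\frac{\eta K\gamma^2}{2D^2}.
$$

Since $\Phi_\gamma(u)\le\|u\|_2^2/\gamma^2$, every $u\in\mathcal W$ has $\Phi_\gamma(u_{\bar F})\le K$. The memory bound follows from Section 5. We work on the event of Lemma 2 and write $m_t=w_t^\top x_t$, so that $|\tilde p_t-m_t|\le\gamma$.

**Part (a).** Set $\eta=D/\sqrt T$, and suppose first that $K\le T$. Then $\mu\le\frac\gamma2\sqrt{K/T}\le\gamma$, so Lemma 3 applies. Because $a_t$ is a subgradient at $\tilde p_t$,

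$$
\begin{aligned}
\ell_t(m_t)&\le\ell_t(\tilde p_t)+a_t(m_t-\tilde p_t)+\min\{2\gamma,\beta\gamma^2/2\},\\
\ell_t(u^\top x_t)&\ge\ell_t(\tilde p_t)+a_t(u^\top x_t-\tilde p_t).
\end{aligned}
$$

Subtracting gives

$$
\ell_t(m_t)-\ell_t(u^\top x_t)\le a_t(w_t-u)^\top x_t+\min\{2\gamma,\beta\gamma^2/2\}. \tag{6}
$$

This step does not require $\tilde p_t$ to be unbiased.

The whole training run is independent of $A$. Conditional on that run, (1) and Lemma 2 show that $p_t$ has mean $m_t$ and variance at most $\gamma^2$. Hence

$$
\mathbb E[\ell_t(p_t)]\le\ell_t(m_t)+\min\{\gamma,\beta\gamma^2/2\}. \tag{7}
$$

Summing (6) and (7) and applying Lemma 3 bounds the expected regret by $10D\sqrt T+T\min\{3\gamma,\beta\gamma^2\}$.

If $K>T$, run the algorithm with $F=\emptyset$, budget $T$ and resolution $\gamma'=D/\sqrt T$. This uses no more memory, and $\Phi_{\gamma'}(u)\le T$ on $\mathcal W$. The bound just proved is then at most $10D\sqrt T+3\gamma'T=13D\sqrt T$.

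**Part (b).** Set $\eta=2\gamma$, so that $\mu\le\gamma$. In a round with a mistake we have $y_tm_t\le\gamma$, and therefore

$$
a_t(w_t-u)^\top x_t=y_tu^\top x_t-y_tm_t\ge2\gamma.
$$

If there are $N$ mistakes, Lemma 3 gives $2\gamma N\le9D^2/(2\gamma)+\gamma N$. Thus $N\le5D^2/\gamma^2$. ∎

### A.2 Proof of Theorem 2

In each lower bound we fix the learner's random string and analyze a random stream. Averaging then gives a fixed stream that is hard for the randomized learner. We use the following form of Pinsker's inequality: for a uniform sign $\xi$ and any random variable $Z$,

$$
\mathbb E\left[\mathbb E[\xi\mid Z]^2\right]\le2I(\xi;Z). \tag{8}
$$

Choose $u$ attaining $\Lambda_\gamma(\mathcal W)$. Put each coordinate of magnitude at least $\gamma$ in its own group. Greedily collect the others into groups of squared norm in $[\gamma^2,2\gamma^2)$, leaving a remainder of squared norm less than $\gamma^2$. If the groups are $G_1,\dots,G_m$, then $\Lambda_\gamma(\mathcal W)<2m+1$. In particular, $b<m/3$.

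The vectors $q_j=\gamma u_{G_j}/\|u_{G_j}\|_2^2$ have norm at most one. For $\sigma\in\{-1,1\}^m$, multiplying each group $G_j$ by $\sigma_j$ gives a vector $u^\sigma\in\mathcal W$ with $(u^\sigma)^\top q_j=\gamma\sigma_j$.

Draw $\sigma$ uniformly. In each round, present $q_J$ for a fresh uniform index $J\in[m]$. Let $M$ be the state before the round, and put $\bar\sigma_j=\mathbb E[\sigma_j\mid M]$. By (8) and the independence of the signs,

$$
\mathbb E[\bar\sigma_J^2]\le\frac2m\sum_jI(\sigma_j;M)\le\frac2mI(\sigma;M)\le\frac{2b\ln2}{m}<\frac12.
$$

For (b), use the label $\sigma_J$. The probability of a mistake is at least $(1-\mathbb E|\bar\sigma_J|)/2>1/7$.

For (a), draw a label with mean $\alpha\sigma_J$, where $\alpha=\tanh(\gamma/2)\ge0.46\gamma$. This is the logistic model with weights $u^\sigma$. The entropy of a sign with mean $r$ is

$$
h(r)=\ln2-\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}.
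$$

The comparator has expected loss $h(\alpha)$, while the learner has expected loss at least $\mathbb E[h(\alpha\bar\sigma_J)]$. Comparing the series term by term, the difference is at least

$$
\frac{\alpha^2}{2}\left(1-\mathbb E[\bar\sigma_J^2]\right)\ge\frac{\alpha^2}{4}\ge\frac{\gamma^2}{20}.
$$

Summing over the rounds completes the proof. ∎

### A.3 Proof of Theorem 3

Let $u=e_{i^*}$ for a uniform $i^*\in[2k]$. Each round presents a uniform element of $\{e_1,\dots,e_{2k}\}$, with a label drawn from the logistic model with weights $u$.

Before round $t$, the learner's possible scores form a vector $p=(\theta_t^\top\phi_t(e_j))_{j\le2k}$. It lies in a subspace $V\subseteq\mathbb R^{2k}$ of dimension at most $k$ that is determined by $\phi_t$. Since $\phi_t$ does not depend on labels, $V$ is independent of $i^*$. Therefore

$$
\mathbb E[\operatorname{dist}(u,V)^2]=\mathbb E\left[\frac{2k-\dim V}{2k}\right]\ge\frac12.
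$$

The expected loss on $e_j$ is a convex function of the score. It is minimized at $u_j\in\{0,1\}$ and has second derivative at least $1/10$ on $[-2,2]$. The conditional expected regret of the round is thus at least

$$
\frac1{2k}\sum_j\frac{\min\{1,(p_j-u_j)^2\}}{20}\ge\frac{\min\{1,\|p-u\|_2^2\}}{40k}\ge\frac{\operatorname{dist}(u,V)^2}{40k}.
$$

Taking expectations and summing over the rounds gives $T/(80k)$. ∎

### A.4 Proof of Theorem 4

Let $q=2b$ and $m=\lfloor(\gamma q)^{-2}\rfloor\le d$. If $c$ is small enough, the condition on $T$ implies $m\ge2$ and $\binom m2=\Omega((\gamma b)^{-4})$.

Draw $\sigma\in\{-1,1\}^m$ uniformly, once for the whole stream. In each round, independently draw a uniform label $y_t$ and a vector $X_t\in\{-q+1,\dots,q\}^m$. Present

$$
x_t=\gamma y_t(\sigma_1X_{t,1},\dots,\sigma_mX_{t,m},0,\dots,0),
$$

which has norm at most $\gamma q\sqrt m\le1$.

We compare two kinds of distribution for $X_t$. Under $P_0$, it is uniform. Under $P_{ij}$, where $i<j$, it is uniform conditional on $X_{t,i}+X_{t,j}=1$. In the second case, $\sigma_ie_i+\sigma_je_j$ has margin $\gamma$. We show that prediction is hard under $P_0$, and that the learner behaves similarly under a typical $P_{ij}$.

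**Prediction under $P_0$.** Let $M$ be the state before round $t$, and let $Y=(\sigma_kX_{t,k})_{k\le m}$. The label $y_t$ is independent of $(M,Y)$, and $y_tY$ has the same distribution as $Y$. Hence

$$
I(y_t;x_t,M)=H(y_tY\mid M)-H(Y\mid M)\le I(Y;M).
$$

Let $G=\{k:X_{t,k}=q\}$. This set is independent of $(\sigma,M)$ and contains each index with probability $1/(2q)$. Outside $G$, the coordinates of $Y$ are uniform on $\{-q+1,\dots,q-1\}$ regardless of $\sigma$. Thus $Y$ can be generated from $(G,\sigma_G)$ and fresh randomness. By data processing, the chain rule and the independence of the signs,

$$
I(Y;M)\le I(\sigma_G;M\mid G)\le\frac1{2q}\sum_kI(\sigma_k;M\mid\sigma_1,\dots,\sigma_{k-1})=\frac{I(\sigma;M)}{2q}\le\frac{\ln2}{4}.
$$

By (8), the probability of a mistake is at least $\frac12\bigl(1-\sqrt{(\ln2)/2}\bigr)>1/5$.

**Information from One Example.** The density of $P_{ij}$ with respect to $P_0$ is $1+\Delta_{ij}$, where

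$$
\Delta_{ij}(X)=2q\,\mathbf 1[X_i+X_j=1]-1=\sum_{a=1}^{2q-1}\cos\frac{\pi a(X_i+X_j-1)}{q}.
$$

Apply the cosine addition formula to the angles $\pi a(X_i-\frac12)/q$ and $\pi a(X_j-\frac12)/q$. This writes $\Delta_{ij}$ as a signed sum of at most $4q$ products $f(X_i)f(X_j)$. The functions $f$ do not depend on the pair, and each satisfies $|f|\le1$ and $\mathbb E_0f=0$.

We use the following consequence of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). There is an absolute constant $C$ such that, for independent mean-zero variables $\zeta_k\in[-1,1]$, coefficients with $\sum_{i<j}c_{ij}^2=1$, and $r\ge2$,

$$
\Bigl(\mathbb E\Bigl|\sum_{i<j}c_{ij}\zeta_i\zeta_j\Bigr|^r\Bigr)^{1/r}\le Cr.
$$

It follows that $\sum_{i<j}c_{ij}\Delta_{ij}$ has $L_r$ norm at most $4qCr$ under $P_0$. Let $E$ be an event of positive probability. Applying Hölder's inequality and maximizing over the coefficients gives

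$$
\sum_{i<j}\mathbb E_0[\Delta_{ij}\mid E]^2\le(4qCr)^2P_0(E)^{-2/r}.
$$

Now let $\psi(X)$ take at most $N=2^{b+1}$ values, and set $r=2(b+1)$. By concavity, its level sets satisfy $\sum_EP_0(E)^{1-2/r}\le N^{2/r}=2$. Therefore

$$
\sum_{i<j}\mathbb E_0\left[\mathbb E_0[\Delta_{ij}\mid\psi]^2\right]=O(b^4). \tag{9}
$$

**The Whole Stream.** Fix $\sigma$ and all the labels. Let $M_t$ consist of the state after round $t$ and a bit indicating whether that round was a mistake. It takes at most $2^{b+1}$ values and is a function of $M_{t-1}$ and $X_t$.

For a given pair, the likelihood ratio of $(M_1,\dots,M_t)$ under $P_{ij}$ relative to $P_0$ is the martingale

$$
Z_t=\prod_{k\le t}(1+\xi_k),\qquad\xi_k=\mathbb E_0[\Delta_{ij}(X_k)\mid M_1,\dots,M_k].
$$

Put $V_{ij}=\sum_{t\le T}\mathbb E_0[\xi_t^2]$. Applying (9) conditionally in each round shows that the average of $V_{ij}$ over pairs is $O(Tb^4/m^2)=O(c)$.

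Let $\tau$ be the first time at which $Z_t>2$, or $T$ if there is none. Orthogonality of martingale increments gives $\mathbb E_0(Z_\tau-1)^2\le4V_{ij}$. Moreover, $(1-Z_T)_+\le|Z_\tau-1|$, because either $\tau=T$ or the right side exceeds one. The total variation distance between the two distributions of $(M_1,\dots,M_T)$ is therefore

$$
\mathbb E_0(1-Z_T)_+\le2\sqrt{V_{ij}}.
$$

For small enough $c$, its average over pairs is at most $1/10$. This holds for every choice of $\sigma$ and the labels. Under $P_{ij}$ for a uniformly random pair, each round is thus a mistake with probability at least $1/5-1/10=1/10$. ∎

### A.5 Precision and Failure Probability

Suppose that the entries of the examples lie on a grid of spacing $1/\mathrm{poly}(dT)$. Round each $a_t$ toward zero to a multiple of $T^{-2}$. Lemmas 2 and 3 apply to the rounded coefficients. In Theorem 1(a) we have $\|w_t\|_2\le\eta T=D\sqrt T$, so rounding adds at most $2D$ to the regret. The Perceptron variant needs no rounding.

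Each stored weight or counter is then $\eta$ or $\mu$ times a fixed-point number with $O(\log(dT))$ bits. Identifiers, timestamps and individual hash functions need the same order of space.

Finally, even when the event of Lemma 2 fails, (1) gives $\mathbb E_A|p_t|\le2D\sqrt T$. The expected regret on that event is therefore $O(DT^{3/2})$. Taking $\delta=T^{-2}$ turns Theorem 1(a) into a bound on the unconditional expected regret, at an additive cost of $O(D)$.
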